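\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Pp}{P_{\perp}}
\newcommand{\vt}{\vartheta}
\newcommand{\hL}{\widehat{L}}
\newcommand{\hS}{\widehat{S}}
\newcommand{\hP}{\widehat{P}}
\newcommand{\hU}{\widehat{U}}
\newcommand{\hSig}{\widehat{\Sigma}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\diag}{diag}

\title{\bf Exact thresholds for the algebraic consistency of penalized log-det covariance estimation}
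\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bernardi and Farn\`e estimate a low rank plus sparse covariance matrix by minimizing a log-det loss under a nuclear norm plus $\ell_1$-norm penalty. Their main theorem gives the latent rank and the residual signs when the product $\xi\mu$ of the rank-sparsity measures is at most $1/24$. We find the optimal constants. Rank and signs are recovered whenever $\xi\mu<1$, and $1$ cannot be increased. As $\xi\to0$, the exact threshold is $2/\sqrt3$. Between $2/\sqrt3$ and $\sqrt2$ the estimator is still consistent and has the right rank, but there are models in which no tuning also gives the right signs. Beyond $\sqrt2$ the model need not be identifiable. The positive results come from a finite-sample theorem on the global minimizer of the nonconvex objective, which allows a residual degree proportional to the dimension. That theorem also removes a factor $1/\xi$ from the error bound for the low rank component and a factor $1/\xi^2$ from the condition on the smallest latent eigenvalue. With pervasive factors and a winsorized input, the rates are minimax optimal under any moment condition of order above two.
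\end{abstract}

\section{Introduction}

\subsection{Motivation}

Suppose that $p$ variables are driven by a few common factors, and that only some pairs remain correlated once the factors are removed. Their covariance matrix then splits as
\begin{equation}\label{model}
\Sigma^*=L^*+S^*,
\end{equation}
with $L^*$ of low rank and $S^*$ sparse. Besides the two matrices, one wants to know the number of factors and the signed list of residual correlations. Principal component methods such as POET \citep{fan2013} work in successive stages. Penalized methods can deliver all of this from one optimization problem, a property that \citet{cpw2012} call algebraic consistency.

This is possible only if $L^*$ is far from sparse and $S^*$ is far from low rank. The two distances are usually quantified by the measures $\xi$ and $\mu$ of \citet{cspw2011}, and the known theorems ask that $\xi\mu$ be below a small constant. We ask how large $\xi\mu$ can be.

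\subsection{Approach}

For an input covariance matrix $\Sigma_n$, thresholds $\psi,\rho>0$ and a scale $\tau\in(0,\infty]$, let $(\hL,\hS)$ minimize, over pairs of symmetric matrices,
\begin{equation}\label{obj}
\begin{gathered}
\phi(L,S)=\mathcal L_\tau(\Sigma_n-L-S)+\psi\|L\|_*+\rho\|S\|_1,\\
\mathcal L_\tau(R)=\frac{\tau^2}{2}\ln\det(I+\tau^{-2}R^2).
\end{gathered}
\end{equation}
This is the estimator of \citet{bf2022}, hereafter BF. They define it with $\tau=1$ and analyse it with $\tau=p^{\alpha_1}$, where $\lambda_i(L^*)\simeq p^{\alpha_i}$. The case $\mathcal L_\infty(R)=\|R\|_F^2/2$ is the estimator of \citet{luo2011} and \citet{fm2020}.

The main theorem of BF (Theorem 5.2; we use the numbering of their revised version) holds for each $p$ as $n\to\infty$. It states that the rank and the signs are recovered, and that
\begin{equation}\label{bfrate}
p^{-\alpha_1}\|\hL-L^*\|_2=O(f/\xi),\qquad f=\max\{p^{2/(1+\delta)},\sqrt{\ln p}\}/\sqrt n,
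\end{equation}
where $2(1+\delta)$ moments are bounded. Its bound on $\|\hS-S^*\|_\infty$ is of order $f$ at best. The theorem assumes $\xi\mu\le1/24$, a constant that their Proposition 4.2 can raise to at most $1/8$. It needs $\lambda_r(L^*)\gtrsim f/\xi^3$, and for this reason it imposes $\xi\simeq p^{-\delta_1}$ with $\delta_1\le\alpha_r/3$. It also assumes $\|\Sigma_n-\hL-\hS\|_2\le1/3$, in order to stay where the loss is convex.

Let $\vt$ be the largest diagonal entry of the projector onto the range of $L^*$, and let $d$ be the maximum degree of $S^*$. Without noise, the convex decomposition is exact if $\xi\mu<1/6$ \citep{cspw2011}. \citet{hkz2011} and \citet{cjsc2013} allow $d$ of order $1/\vt$; for symmetric matrices, the condition of the former reduces to $\vt d<1/8$. For a residual known to be diagonal, \citet{scpw2012} prove the sharp noiseless condition $\vt<1/2$. None of these papers gives the exact rank and signs under noise. \citet{anw2012} bound the Frobenius error, and \citet{cfmy2021} bound the entrywise error when the noise is independent and the support is random.

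The closest recent work is \citet{ps2026}. For latent graphical models, they prove exact rank and sign recovery under irrepresentability, verify it from sufficient incoherence conditions, and need a sample size that grows quadratically in $p$. \citet{farne2026} studies when a factor can be replaced by residual correlations. We know of no earlier result that locates the threshold for algebraic consistency.

\subsection{Contribution}

We improve the theorem of BF in four respects.

First, we obtain the exact identifiability constants (Theorem \ref{thm:sharp} and Corollary \ref{cor:sharp}). The constant $1/24$ becomes $1$ over all models, and $2/\sqrt3$ over models with small $\xi$. Parametric consistency persists up to $\sqrt2$, where identifiability ends. Thus algebraic consistency has its own threshold, strictly below the one for separating the two components.

Second, our conditions involve $\vt d$ and $\vt\mu$ instead of $\xi\mu$. They hold whenever $\vt d\le0.132$. For evenly spread loadings the degree may therefore be of order $p/r$, and $\xi\mu$ of order $\sqrt{p/r}$.

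Third, the result is non-asymptotic, and it concerns the global minimizer of \eqref{obj}, which we show to be unique (Theorem \ref{thm:main}). Nothing is assumed about its location.

Fourth, the factor $1/\xi$ in \eqref{bfrate} disappears, together with the restrictions $\delta_1\le\alpha_r/3$ and $\alpha_r>1/2$ (Corollary \ref{cor:rates}).

The proofs use the primal-dual witness method \citep{wainwright2009} with Brouwer's theorem, as do \citet{rwry2011}, \citet{cpw2012}, BF and \citet{ps2026}. That model recovery is governed by the dual certificate of least Frobenius norm is a general principle due to \citet{vpf2018}. Our converse follows the pattern of the Lasso converse in \citet{wainwright2009}, and for diagonal $S^*$ we adapt the certificate of \citet{scpw2012}. The new ingredients are a sharp bound on the certificate (Lemma \ref{lem:tetrad}), a model that attains it (Proposition \ref{prop:fail}), a curvature bound with no loss in $\xi$ (Proposition \ref{prop:curv}), and a fixed point argument that tolerates false positives.

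\subsection{Paper structure}

Section \ref{sec:found} gives the model, the assumptions and the exact thresholds. Section \ref{sec:def} recalls the two notions of consistency. Section \ref{sec:alg} develops the geometry behind algebraic consistency, and Section \ref{sec:par} states the finite-sample results. Section \ref{sec:concl} concludes. All proofs are in Appendices \ref{app:A}--\ref{app:C}.

\textbf{Notation}. For a symmetric $p\times p$ matrix $M$, the eigenvalues $\lambda_i(M)$ are in decreasing order. We write $\|M\|_2$, $\|M\|_F$ and $\|M\|_*$ for the spectral, Frobenius and nuclear norms, and $\|M\|_1$ and $\|M\|_\infty$ for the sum and the maximum of the $|M_{ij}|$. The largest number of nonzeros in a row is $\|M\|_{0,v}$, and the largest $\ell_1$ and Euclidean norms of a row are $\|M\|_{1,v}$ and $\|M\|_{2,v}$. Recall that $\|M\|_2\le\|M\|_{1,v}$. A prime denotes transposition, $\|v\|$ is the Euclidean norm, and $e_j$ is the $j$-th coordinate vector. The projection onto a space $\mathcal V$ of symmetric matrices, for $\langle A,B\rangle=\tr(AB)$, is $\PP_{\mathcal V}$. The map $\clip_a$ projects each entry onto $[-a,a]$. The symbols $\gtrsim$ and $\simeq$ hide constant factors. Throughout, $\gamma=\rho/\psi$ and $\hSig=\hL+\hS$.

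\section{Theoretical foundations}\label{sec:found}

\subsection{Model definition}\label{sec:model}

We observe independent copies $x_1,\dots,x_n$ of $x=Bf+\epsilon$. Here $B$ is a $p\times r$ matrix of rank $r\ge1$, and $f$ and $\epsilon$ are centered and uncorrelated, with covariance matrices $I_r$ and $S^*\succ0$. Thus \eqref{model} holds with $L^*=BB'$. Let the columns of $U$ be an orthonormal basis of $\ran L^*$, and put $P=UU'$ and $\Pp=I-P$.

The input $\Sigma_n$ may be any positive semidefinite matrix, for example the sample covariance matrix $n^{-1}\sum_kx_kx_k'$. We set
\[
E=\Sigma_n-\Sigma^*,\qquad E^\perp=\Pp E\Pp .
\]
The following assumption is needed only for convergence rates.

\begin{assumption}\label{ass:mom}
There are $\delta>0$ and $\sigma_1,\dots,\sigma_p>0$ such that the coordinates of $x$ satisfy $\mathrm E|x^j/\sigma_j|^{2(1+\delta)}\le1$. We write $\sigma=\max_j\sigma_j$ and $t=\sum_j\sigma_j^2$.
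\end{assumption}

\subsection{Geometry}

Let $\mathcal T$ be the space of symmetric $M$ with $\Pp M\Pp=0$. Let $\Omega$ be the space of symmetric matrices that vanish outside the support of $S^*$; this support contains the diagonal. These are the tangent spaces to the low rank and the sparse varieties. Define
\[
\xi=\max_{M\in\mathcal T,\ \|M\|_2\le1}\|M\|_\infty,\qquad
\mu=\max_{M\in\Omega,\ \|M\|_\infty\le1}\|M\|_2,
\]
and $\vt=\max_jP_{jj}$, $d=\|S^*\|_{0,v}$. The number $\mu$ is the spectral norm of the $0$--$1$ pattern matrix of $S^*$, and $\vt=\mathrm{inc}(L^*)^2$ in the notation of BF. Algebraic consistency turns out to be governed by
\begin{equation}\label{chi}
\chi(\gamma)=3\vt d+\vt(1+\vt d)\left(2\mu-2+\gamma^{-1}\right).
\end{equation}

\begin{lemma}\label{lem:geom}
(i) $2\sqrt{\vt(1-\vt)}\le\xi\le2\sqrt\vt$, and $\xi=1$ if $\vt\ge1/2$.
(ii) $1+\sqrt{d-1}\le\mu\le d$.
(iii) If $\xi\mu<1$ and $S^*$ is not diagonal, then $\chi(1/(2\mu))\le0.95$.
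\end{lemma}

Fix a margin $\eta\in(0,1/2]$. We work under one of the next two assumptions. The first leads to exact sign recovery, while the second allows false positives.

\begin{assumption}\label{ass:alg}
Either (a) $\gamma\le1/(2\mu)$ and $\chi(\gamma)\le1-\eta$; or (b) $S^*$ is diagonal, $\vt\le(1-\eta)/2$ and $\gamma=2/3$.
\end{assumption}

\begin{assumption}\label{ass:par}
$\gamma\le1/(6\mu)$ and $2\vt d+4\vt/\gamma\le1-\eta$.
\end{assumption}

Each of them implies
\begin{equation}\label{basic}
\vt\le\gamma,\qquad\gamma\mu\le1,\qquad\vt d\le1/2 .
\end{equation}
The last assumption places the thresholds between the noise and the signal.

\begin{assumption}\label{ass:noise}
With $c=\eta^2/6000$:
\begin{enumerate}
\item[(i)] $\|E^\perp\|_2\le c\psi$ and $\|E^\perp\|_\infty\le c\rho$;
\item[(ii)] $\psi+d\rho+\|E\|_2^2/\psi+\|E\|_{2,v}^2/\rho\le c\,\lambda_r(L^*)$;
\item[(iii)] $\tau^2\ge3\psi\tr(\Sigma_n)$.
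\end{enumerate}
\end{assumption}

Since $\Pp x=\Pp\epsilon$, part (i) involves only the residuals when $\Sigma_n$ is the sample covariance matrix. We have not optimized $c$.

\subsection{Main results}

We begin with the asymptotic regime of BF, in which the model is fixed and $n\to\infty$.

\begin{theorem}\label{thm:sharp}
Let $\Sigma_n$ be the sample covariance matrix and fix $\tau\in(0,\infty]$. In (i) and (ii), let $\psi\to0$ so slowly that $\|E\|_2/\psi\to0$ in probability.
\begin{enumerate}
\item[(i)] Suppose that
\[
\xi\mu<1\qquad\text{or}\qquad(1+\vt d)(3+4\vt\mu)<4 .
\]
Take $\gamma=2/3$ if $\mu=1$, and $\gamma=1/(2\mu)$ otherwise. Then $(\hL,\hS)$ is algebraically and parametrically consistent.
\item[(ii)] Suppose that $2\vt d+24\vt\mu<1$, and take $\gamma=1/(6\mu)$. Then $(\hL,\hS)$ is parametrically consistent. With probability tending to one, $\rk\hL=r$, and deleting the entries of $\hS$ of modulus at most $3\rho$ leaves the sign pattern of $S^*$.
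\item[(iii)] Let $\nu\in(1/3,1/2)$. For every large $p$ there is a Gaussian one-factor model in which no thresholds, even data-dependent ones, make $(\hL,\hS)$ both algebraically and parametrically consistent. As $p\to\infty$, these models satisfy $\xi\to0$, $\vt\mu\to0$, $\vt d\to\nu$ and $\xi\mu\to2\sqrt\nu$.
\item[(iv)] There are two different pairs $(L^*,S^*)$ with the same sum, the same values of $\xi,\mu,\vt,d$, and $\xi\mu=1$. There is also a sequence of such couples of pairs along which $\xi\to0$, $\vt\mu\to0$, $\vt d\to1/2$ and $\xi\mu\to\sqrt2$.
\end{enumerate}
\end{theorem}

Say that a condition \emph{guarantees} a property if, in every model that satisfies it, the property holds for thresholds chosen from $\xi,\mu,\vt,d$ and the law of the data.

\begin{corollary}\label{cor:sharp}
The largest $\kappa$ such that $\xi\mu<\kappa$ guarantees algebraic and parametric consistency is $1$. The next table gives the supremum of the $\kappa$ for which the condition on the left, with some $\varepsilon>0$, guarantees the property on top.
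\begin{center}
\begin{tabular}{lcc}
\hline
 & algebraic and parametric & parametric\\
 & consistency & consistency\\
\hline
$\xi\mu\le\kappa$ and $\xi\le\varepsilon$ & $2/\sqrt3$ & $\sqrt2$\\
$\vt d\le\kappa$ and $\vt\mu\le\varepsilon$ & $1/3$ & $1/2$\\
\hline
\end{tabular}
\end{center}
No other estimator improves the constant $1$ or the last column.
\end{corollary}

Since $\mu\le d$, the second condition in Theorem \ref{thm:sharp}(i) holds for every sparsity pattern with $\vt d<(\sqrt{65}-7)/8=0.1327\ldots$. This contains the range $\vt d<1/8$ of \citet{hkz2011}, and it now gives the exact rank and signs under noise. The examples in (iii), and the sequence in (iv), have a few highly connected variables, so that $d\simeq\mu^2$. If instead $d\simeq\mu$, as in Assumptions 3 and 4 of BF, any fixed value of $\xi\mu$ is admissible once $\xi$ is small.

\section{Consistency definitions}\label{sec:def}

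The following notions go back to \citet{cpw2012}.

\begin{definition}
The estimator $(\hL,\hS)$ is algebraically consistent if, with probability tending to one, $\hL\succeq0$, $\rk\hL=r$, $\hS\succ0$ and $\sgn\hS=\sgn S^*$.
\end{definition}

\begin{definition}
It is parametrically consistent if $\|\hL-L^*\|_2/\|L^*\|_2$ and $\|\hS-S^*\|_\infty$ tend to zero in probability.
\end{definition}

For a fixed model and a fixed $\gamma$, these agree with the definitions of BF.

\section{Algebraic consistency}\label{sec:alg}

\subsection{Local convexity}

The gradient of the loss is $\nabla\mathcal L_\tau(R)=R(I+\tau^{-2}R^2)^{-1}$. At a local minimizer $(L,S)$ of \eqref{obj}, the matrix $G=\nabla\mathcal L_\tau(\Sigma_n-L-S)$ satisfies
\begin{equation}\label{kkt}
G\in\psi\,\partial\|L\|_*\qquad\text{and}\qquad G\in\rho\,\partial\|S\|_1 .
\end{equation}
BF use convexity on a spectral ball of radius $\tau/(3p)$. Klein's trace inequality gives the radius $\tau$, and the global minimizer cannot leave that ball.

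\begin{proposition}\label{prop:conv}
(i) If $R\ne R_0$ are symmetric with spectral norms at most $\tau$, then $\mathcal L_\tau(R)>\mathcal L_\tau(R_0)+\langle\nabla\mathcal L_\tau(R_0),R-R_0\rangle$.
(ii) Under Assumption \ref{ass:noise}(iii), $\|\Sigma_n-L-S\|_2>\tau$ implies $\phi(L,S)>\phi(\Sigma_n,0)$.
\end{proposition}

\subsection{Curvature}

For a trial residual matrix $S^*-D$, we solve for the low rank component by shrinking eigenvalues, and then linearize the gradient in $D$. The remainder is small both in spectral norm and entrywise. Bounding its entries through row norms, instead of through the spectral norm, avoids the usual powers of $1/\xi$. Let
\[
\mathcal D=\{D=D':\ \|D\|_2\le\psi,\ \|D\|_{2,v}^2\le9d\rho^2+\rho\psi\}.
\]

\begin{proposition}\label{prop:curv}
Suppose that $\vt\le\gamma$ and that Assumption \ref{ass:noise} holds. There is a continuous map $D\mapsto L(D)$ from $\mathcal D$ to the positive semidefinite matrices of rank $r$ with the following properties. Let $\hP$ be the projector onto $\ran L(D)$, let $R=\Sigma_n-L(D)-(S^*-D)$, and let $G(D)=\nabla\mathcal L_\tau(R)$. Then
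\[
G(D)\hP=\psi\hP,\qquad\|R\|_2\le2\psi\le\tau,\qquad\max_j\|\hP e_j\|\le\sqrt\vt+17c\sqrt\gamma,
\]
and
\begin{equation}\label{lin}
\begin{gathered}
G(D)=\psi P+\Pp D\Pp+W(D),\\
\|W(D)\|_2\le\eta^2\psi/16,\qquad\|W(D)\|_\infty\le\eta^2\rho/16 .
\end{gathered}
\end{equation}
\end{proposition}

\subsection{Manifold retrieval}

By \eqref{lin}, exact support recovery depends on the size, outside the support, of the matrices $P+\Pp M\Pp$ with $M\in\Omega$. The usual Neumann series bound on these entries leads to the condition $\vt d<1/8$. We use an exact identity instead, which extends the vanishing tetrad differences of factor analysis.

\begin{lemma}\label{lem:tetrad}
Suppose that $\vt d<1$. Let $M\in\Omega$, $a\in\R$ and $Q=aP+\Pp M\Pp$. Then
\[
(1-\vt d)\|Q-M\|_\infty\le2\vt d\,\|\PP_\Omega Q\|_\infty+\vt(1+\vt d)(|a|+\|M\|_2).
\]
\end{lemma}

Define $\mathcal J:\Omega\to\Omega$ by $\mathcal JM=\PP_\Omega(\Pp M\Pp)$. Let $\mathcal K$ be the set of $\Theta\in\Omega$ with unit diagonal and $\|\Theta\|_\infty\le1$.

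\begin{proposition}\label{prop:cert}
Under Assumption \ref{ass:alg}, $\mathcal J$ is invertible, and $\|\mathcal J^{-1}Z\|_\infty\le(2/\eta)\|Z\|_\infty$ for $Z\in\Omega$. For $\Theta\in\mathcal K$, put $M_\Theta=\mathcal J^{-1}(\gamma\Theta-\PP_\Omega P)$ and $Q_\Theta=P+\Pp M_\Theta\Pp$. Then $\PP_\Omega Q_\Theta=\gamma\Theta$ and
\[
\|\PP_{\Omega^\perp}Q_\Theta\|_\infty\le(1-\eta)\gamma,\qquad\|M_\Theta\|_\infty\le2\gamma,\qquad\|M_\Theta\|_2\le1-\eta/3 .
\]
\end{proposition}

\subsection{Failure of sign recovery}

The condition $\chi(\gamma)<1$ is asymptotically exact in the following \emph{two-star model}. Fix $\nu\in(0,1/2)$ and let $k=\lfloor\nu p\rfloor$. Let $A$ be the adjacency matrix of two disjoint stars with centers $1$ and $2$ and with $k$ leaves each; the other $p-2k-2$ vertices are isolated. The data are Gaussian, with
\[
L^*=\mathbf 1\mathbf 1',\qquad S^*=I-A/(2\sqrt k).
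\]
The eigenvalues of $S^*$ lie in $[1/2,3/2]$. Moreover $\vt=1/p$, $d=k+1$ and $\mu=1+\sqrt k$.

\begin{proposition}\label{prop:fail}
Fix $\nu\in(0,1/2)$, $\varepsilon>0$ and $\tau\in(0,\infty]$. For every large $p$, the following holds in the two-star model, with the sample covariance matrix as input. Let the thresholds, possibly random, satisfy $\chi(\rho/\psi)\ge1+\varepsilon$ for all $n$. If local minimizers $(\hL,\hS)$ of \eqref{obj} converge in probability to $(L^*,S^*)$, then
\[
\limsup_{n\to\infty}\mathrm P(\rk\hL=1,\ \sgn\hS=\sgn S^*)\le1/2 .
\]
\end{proposition}

Shrinking the many correlations of a center biases its estimated loading. The biases of the two centers add up in the entry $(1,2)$, and for $\nu>1/3$ their sum exceeds $\rho$. Raising $\rho$ does not help, because the bias grows in proportion.

\section{Parametric consistency}\label{sec:par}

We now state the general form of the main theorem. It is deterministic and holds for all $p$ and $r$.

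\begin{theorem}\label{thm:main}
Let $\Sigma_n\succeq0$ and let Assumption \ref{ass:noise} hold. Suppose either that Assumption \ref{ass:alg} holds and $\min_jS^*_{jj}>3\rho$, or that Assumption \ref{ass:par} holds. Then \eqref{obj} has a unique global minimizer $(\hL,\hS)$, and:
\begin{enumerate}
\item[(i)] $\|\hL-L^*\|_2\le\|E\|_2+3\psi$ and $\|\hSig-\Sigma^*\|_2\le\|E\|_2+2\psi$;
\item[(ii)] $\|\hS-S^*\|_\infty\le3\rho$ and $\|\hS-S^*\|_2\le\psi$;
\item[(iii)] $\hL\succeq0$ and $\rk\hL=r$;
\item[(iv)] in the first case, $\hS\in\Omega$. Hence $\sgn\hS=\sgn S^*$ if all nonzero entries of $S^*$ exceed $3\rho$ in modulus.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:inv}
In the first case of Theorem \ref{thm:main}, $\|\hS-S^*\|_2\le3\mu\rho$. If also $\lambda_p(S^*)\ge6\mu\rho$, then $\hS$ and $\hSig$ are positive definite, and
\[
\|\hS^{-1}-S^{*-1}\|_2\le\frac{6\mu\rho}{\lambda_p(S^*)^2},\qquad
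\|\hSig^{-1}-\Sigma^{*-1}\|_2\le\frac{2\|E\|_2+4\psi}{\lambda_p(S^*)^2}.
\]
\end{corollary}

To obtain rates under Assumption \ref{ass:mom}, fix $\beta\in(0,1)$. Put $\ell=\ln(4p^2/\beta)$ and $\varsigma=\min\{1/2,\delta/(1+\delta)\}$, and suppose that $\ell\le n$. We consider two inputs, each with its own rate $w$. For the sample covariance matrix,
\begin{equation}\label{wraw}
w=\sqrt{2\ell/n}+6\ell\,(2p/\beta)^{1/(1+\delta)}\,n^{-\delta/(1+\delta)} .
\end{equation}
The \emph{winsorized input} is the sample covariance matrix computed after clipping each $x_k^j$ at level $\sigma_j(n/\ell)^{1/(2+2\delta)}$. For it,
\begin{equation}\label{wwin}
w=6(\ell/n)^{\varsigma}.
\end{equation}
Robust pilot estimators with this rate are standard; see \citet{abfl2018}.

\begin{theorem}\label{thm:rates}
Let Assumption \ref{ass:mom} hold, take either input, and set
\[
\psi=2c^{-1}w\,(t+\sigma^2/\gamma),\qquad\rho=\gamma\psi .
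\]
Suppose that one of the two cases of Theorem \ref{thm:main} applies, that $3(\psi+d\rho)\le c\lambda_r(L^*)$, and that $\tau^2\ge6\psi t$. Then, with probability at least $1-\beta$, Assumption \ref{ass:noise} holds and $\|E\|_2\le\psi$. In particular, all conclusions of Theorem \ref{thm:main} hold and $\|\hL-L^*\|_2\le4\psi$.
\end{theorem}

\begin{corollary}\label{cor:rates}
Let the model, $p$ and $\beta$ vary with $n$. Suppose that Assumption \ref{ass:mom} holds with $\sigma=O(1)$ and $t=O(p^{\alpha_1})$, and that, for some $0<\alpha_r\le\alpha_1$,
\[
\lambda_r(L^*)\gtrsim p^{\alpha_r},\qquad d=o(\min\{1/\vt,p^{\alpha_1}\}),\qquad p^{\alpha_1-\alpha_r}w\to0 .
\]
Take $\tau=p^{\alpha_1}$, $\gamma=\max\{4\vt,p^{-\alpha_1}\}$, $\eta=1/2$ and the thresholds of Theorem \ref{thm:rates}. Suppose that the nonzero entries of $S^*$ exceed $3\rho$ in modulus. Then, for large $n$ and with probability at least $1-\beta$, we have $\rk\hL=r$, $\sgn\hS=\sgn S^*$, and
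\[
p^{-\alpha_1}\|\hL-L^*\|_2=O(w),\qquad\|\hS-S^*\|_\infty=O\bigl((1+\vt p^{\alpha_1})w\bigr).
\]
\end{corollary}

A two-point argument of the kind used by \citet{dllo2016} gives a matching lower bound.

\begin{proposition}\label{prop:lower}
Let $(L^0,S^0)$ be a pair as in Section \ref{sec:model}, and suppose that $h=n^{-1}\ln(1/(4\beta))\in(0,1]$. There are two factor models with components $(m_kL^0,m_kS^0)$, where $m_0,m_1\in[1,2]$, which satisfy Assumption \ref{ass:mom} with $\sigma_j^2=C_\delta(L^0+S^0)_{jj}$ and have the following property. Every estimator $\widetilde L$ satisfies, for $k=0$ or $k=1$,
\[
\mathrm P_k\bigl(\|\widetilde L-m_kL^0\|_2\ge h^{\varsigma}\|L^0\|_2/4\bigr)\ge\beta .
\]
The same is true for the residual component in the norm $\|\cdot\|_\infty$.
\end{proposition}

\begin{remark}
For $p\ge2$ and $\beta\le1/(4p)$ we have $h\simeq\ell/n$. So, with the winsorized input and $\|L^*\|_2\simeq p^{\alpha_1}$, the rate for $\hL$ in Corollary \ref{cor:rates} is minimax optimal at confidence level $1-\beta$. The same holds for $\hS$ when $\vt p^{\alpha_1}=O(1)$ and $\|S^*\|_\infty\simeq1$. With pervasive factors, the condition $p^{\alpha_1-\alpha_r}w\to0$ only asks that $\ell/n\to0$.
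\end{remark}

\begin{remark}
The degree condition of Corollary \ref{cor:rates} holds in the setting of BF as $p\to\infty$, since there $d=O(p^{\delta_1})$, $\vt=O(p^{-2\delta_1})$ and $\delta_1<\alpha_1$. The condition on $t$ follows from their assumptions if $\alpha_1=1$, or if the moment bound holds for the standardized variables. Next, $\vt\le\max_jL^*_{jj}/\lambda_r(L^*)=O(p^{-\alpha_r})$. Hence $\vt p^{\alpha_1}$ is bounded if $\alpha_r=\alpha_1$, and also if $\vt=O(1/p)$. In the remaining case of localized weak factors, our bound for $\hS$ carries a factor that is absent from the statement of BF.

The same inequality gives $\xi=O(p^{-\alpha_r/2})$. Thus $\xi\simeq p^{-\delta_1}$ forces $\delta_1\ge\alpha_r/2$, and the restriction $\delta_1\le\alpha_r/3$ has to be removed before $p$ can grow.
\end{remark}

\begin{remark}
The theory of BF sets $\rho/\psi=\gamma p^{-\alpha_1}$, whereas their computations use $\rho/\psi=\gamma$, as we do. The distinction matters. If $L\ne0$, then \eqref{kkt} gives $\psi=\|G\|_2\le p\|G\|_\infty\le p\rho$. So $\rho/\psi<1/p$ forces $\hL=0$.
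\end{remark}

\section{Conclusions}\label{sec:concl}

The penalized log-det estimator recovers the latent rank and the residual signs whenever $\xi\mu<1$, and this constant is optimal. When $\vt\mu$ is small, its worst-case behaviour has three phases, separated by $\vt d=1/3$ and $\vt d=1/2$. The thresholds do not depend on $\tau$, so they apply equally to the Frobenius loss. When $\vt\mu$ is of constant order, we have proved sufficient conditions only, and the exact boundary remains open. Our thresholds also depend on model quantities, and we have not analysed a data-driven choice.

\appendix

\section{Consistency of the input covariance matrix}\label{app:A}

\begin{lemma}\label{lem:conc}
Under Assumption \ref{ass:mom}, for either input and its rate $w$, with probability at least $1-\beta$ we have $|E_{ij}|\le\sigma_i\sigma_jw$ for all $i,j$.
\end{lemma}

\paragraph{Proof}
Let $q=2(1+\delta)$, $y^j=x^j/\sigma_j$ and $\tilde y^j=\clip_a(y^j)$. With $m=\max\{|y^i|,|y^j|\}$,
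\[
\mathrm E|y^iy^j-\tilde y^i\tilde y^j|\le\mathrm E\bigl[m^2\mathbf 1\{m>a\}\bigr]\le2a^{2-q}.
\]
The variable $\tilde y^i\tilde y^j$ is bounded by $a^2$, and its variance is at most $a^{(4-q)_+}$. Apply Bernstein's inequality and a union bound. With probability at least $1-p(p+1)e^{-\ell}\ge1-\beta/2$, for all $i,j$,
\begin{equation}\label{bern}
\Bigl|\frac1n\sum_k\tilde y_k^i\tilde y_k^j-\mathrm E\,y^iy^j\Bigr|\le\sqrt{2a^{(4-q)_+}\ell/n}+2a^2\ell/n+2a^{2-q}.
\end{equation}
For $a=(n/\ell)^{1/q}$, the right side is at most \eqref{wwin}. For $a=(2np/\beta)^{1/q}$, Markov's inequality shows that no observation is clipped, with probability at least $1-\beta/2$. In this case $a^{2-q}\le a^2\ell/n$, so the right side of \eqref{bern} is at most $\sqrt{2\ell/n}+6a^2\ell/n$, which is \eqref{wraw}. \qed

\section{Mathematical guarantees}\label{app:B}

\subsection*{Proof of Lemma \ref{lem:geom}}

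(i) For $M\in\mathcal T$ we have $M=PM+\Pp MP$, which gives $\xi\le2\sqrt\vt$. Clearly $\xi\le1$. Choose $j$ with $P_{jj}=\vt$. If $\vt=1$, then $e_je_j'\in\mathcal T$ and $\xi=1$. Otherwise write $e_j=au+bv$, with $a=\sqrt\vt$, $b=\sqrt{1-\vt}$ and unit vectors $u\in\ran P$, $v\in\ran\Pp$. The matrix $uv'+vu'\in\mathcal T$ has norm $1$ and $(j,j)$ entry $2ab$. If $\vt\ge1/2$, put $z=bu-av$, a unit vector orthogonal to $e_j$. Then $e_je_j'-(b/a)^2zz'$ lies in $\mathcal T$ and has norm $1$ and $(j,j)$ entry $1$. These bounds, and the value of $\mu$, are unchanged if nonsymmetric matrices are admitted in the definitions, as in BF.

(ii) The pattern matrix has row sums at most $d$. It dominates entrywise the identity plus the adjacency matrix of a star with $d-1$ leaves, and that sum has norm $1+\sqrt{d-1}$.

(iii) Here $\mu\ge2$, so $\xi<1/2$. By (i), $\vt<1/2$ and $4\vt(1-\vt)\mu^2<1$. Hence $\vt<1/14$ and $\vt\mu^2<0.27$. By (ii), $d\le\mu^2-2\mu+2\le\mu^2$. Therefore
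\begin{align*}
\chi(1/(2\mu))&\le\vt\{3(\mu^2-2\mu+2)+1.27(4\mu-2)\}\\
&=\vt(3\mu^2-0.92\mu+3.46)\le3.5\,\vt\mu^2<0.95 .
\end{align*}
\qed

\subsection*{Proof of Proposition \ref{prop:conv}}

The function $g(a)=(\tau^2/2)\ln(1+a^2/\tau^2)$ has derivative $\dot g(a)=a/(1+a^2/\tau^2)$, which is strictly increasing on $[-\tau,\tau]$. Let $(a_i,v_i)$ and $(b_j,z_j)$ be orthonormal eigenpairs of $R$ and $R_0$. The difference between the two sides in (i) equals
\[
\sum_{i,j}(v_i'z_j)^2\{g(a_i)-g(b_j)-\dot g(b_j)(a_i-b_j)\}.
\]
All terms are nonnegative. They all vanish only if $\|R-R_0\|_F^2=\sum_{i,j}(v_i'z_j)^2(a_i-b_j)^2=0$. For (ii),
\[
\phi(L,S)>(\tau^2/2)\ln2>\tau^2/3\ge\psi\tr\Sigma_n=\phi(\Sigma_n,0).
\]
\qed

\subsection*{Proof of Proposition \ref{prop:curv}}

\emph{Construction.} Write $\lambda=\lambda_r(L^*)$. Assumption \ref{ass:noise}(ii) gives $\psi\le c\lambda$ and $2\|E\|_2\le c\lambda$. Hence $\tr\Sigma_n\ge\|\Sigma_n\|_2\ge2\lambda/3$, and $\tau^2\ge2\psi\lambda\ge4\psi^2$. So there is $s\in[\psi,2\psi]$ with $s/(1+s^2/\tau^2)=\psi$, and $s-\psi=\psi s^2/\tau^2\le2c\psi$.

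Put $\Delta=E+D$, $A=L^*+\Delta$ and $b=3\psi+\|E\|_2$. Then
\[
s+\|\Delta\|_2\le b\le\lambda/4,\qquad b^2\le10(\psi^2+\|E\|_2^2)\le10c\lambda\psi .
\]
By Weyl's inequality, the top $r$ eigenvalues of $A$ are at least $3\lambda/4$, and the others have modulus at most $\|\Delta\|_2$. Let $\widehat\Lambda$ and $\hU$ collect the top $r$ eigenpairs, and define
\[
L(D)=\hU(\widehat\Lambda-sI_r)\hU' .
\]
This matrix is positive semidefinite of rank $r$, and the eigenvalue gap makes it continuous in $D$. We have $R=A-L(D)=s\hP+A(I-\hP)$. Thus $G=G(D)$ satisfies $G\hP=\psi\hP$.

\emph{A bilinear bound.} Let $N=R-sP-\Pp\Delta\Pp$, and for a vector $v$ put $[v]=\|\Delta\Pp v\|+b\|Pv\|$. We claim that, for all $v$ and $z$,
\begin{equation}\label{bil}
|v'Nz|\le\frac4{3\lambda}[v][z],\qquad\|Rv\|\le[v].
\end{equation}
If $v\in\ran\Pp$, then $Av=\Delta v$, and so
\begin{equation}\label{eig}
\hU'v=\widehat\Lambda^{-1}\hU'\Delta v,\qquad\|\hP v\|\le\frac4{3\lambda}\|\Delta v\| .
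\end{equation}
Since $R^2\preceq A^2$, such $v$ also satisfy $\|Rv\|\le\|\Delta v\|$. Together with $\|R\|_2\le b$, this proves the second claim. The projectors $P$ and $\hP$ have equal rank, so
\[
\|(I-\hP)P\|_2=\|\hP\Pp\|_2\le4\|\Delta\|_2/(3\lambda).
\]
By bilinearity and symmetry, it suffices to check the first claim in three cases.
\begin{itemize}
\item If $v,z\in\ran\Pp$, then \eqref{eig} gives
\[
v'Nz=-v'L(D)z=-(\Delta v)'\hU\widehat\Lambda^{-2}(\widehat\Lambda-sI_r)\hU'\Delta z,
\]
and the diagonal matrix in the middle has norm at most $4/(3\lambda)$.
\item If $z\in\ran P$, then $Nz=(A-sI)(I-\hP)z$. Hence $\|Nz\|\le4b^2\|z\|/(3\lambda)$, which settles the case $v\in\ran P$.
\item If $z\in\ran P$ and $v\in\ran\Pp$, then $v'Nz=(\Delta v)'(I-\hP)z+s\,v'\hP z$. Its modulus is at most $4(\|\Delta\|_2+s)\|\Delta v\|\|z\|/(3\lambda)$.
\end{itemize}

\emph{The remainder.} For unit $v$ we have $[v]^2\le2b^2\le20c\lambda\psi$. Also $[e_j]\le\|E\|_{2,v}+\|D\|_{2,v}+2b\sqrt\vt$. Since $\vt\psi\le\rho$,
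\[
[e_j]^2\le3\bigl(\|E\|_{2,v}^2+9d\rho^2+\rho\psi+40c\lambda\rho\bigr)\le147c\lambda\rho .
\]
By \eqref{bil}, $\|N\|_2\le27c\psi$ and $\|N\|_\infty\le196c\rho$. It follows that
\[
\|R\|_2\le\max\{s,\|D\|_2+\|E^\perp\|_2\}+27c\psi\le2\psi .
\]
Next, $G-R=-\tau^{-2}RGR$ and $\|G\|_2\le2\psi\le\tau^2/\lambda$. So \eqref{bil} gives $|v'(G-R)z|\le[v][z]/\lambda$. Now
\[
W(D)=E^\perp+(s-\psi)P+N+(G-R).
\]
Adding the four bounds, $\|W(D)\|_2\le(1+2+27+20)c\psi$ and $\|W(D)\|_\infty\le(1+2+196+147)c\rho$. This proves \eqref{lin}, because $346c\le\eta^2/16$. Finally, by \eqref{eig} and $\rho\le c\gamma\lambda$,
\[
\|\hP e_j\|\le\sqrt\vt+\frac4{3\lambda}[e_j]\le\sqrt\vt+17c\sqrt\gamma .
\]
\qed

\subsection*{Proof of Lemma \ref{lem:tetrad}}

Put $\nu=\vt d$ and $Y=Q-M$. Then $Y\in\mathcal T$ and $QU=aU$. Let $u_k=U'e_k$, so that $\|u_k\|^2\le\vt$ and $\sum_ku_ku_k'=I_r$. Let $\mathcal N_i=\{k:S^*_{ik}\ne0\}$ and
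\[
C_i=\Bigl(I_r-\sum_{k\in\mathcal N_i}u_ku_k'\Bigr)^{-1},\qquad\text{so that}\quad I_r\preceq C_i\preceq(1-\nu)^{-1}I_r .
\]
Fix $i$ and $j$, possibly equal, and define $g,h\in\R^p$ by
\[
g_k=\mathbf 1\{k\notin\mathcal N_j\}\,u_k'C_ju_i,\qquad h_k=\mathbf 1\{k\notin\mathcal N_i\}\,u_k'C_iu_j .
\]
Then $U'g=u_i$ and $U'h=u_j$. Thus $e_i-g$ and $e_j-h$ lie in $\ran\Pp$, and $(e_i-g)'Y(e_j-h)=0$. That is,
\[
Y_{ij}=e_i'Yh+g'Ye_j-g'Yh .
\]
Row $i$ of $M$ is supported on $\mathcal N_i$, where $h$ vanishes. Hence
\[
e_i'Yh=e_i'Qh=\Bigl(au_i-\sum_{k\in\mathcal N_i}Q_{ik}u_k\Bigr)'C_iu_j,
\]
and similarly for $g'Ye_j$. Also $g'Yh=a\,u_i'u_j-g'(M-\Pp M\Pp)h$. We obtain
\begin{align*}
Y_{ij}={}&a\,u_i'(C_i+C_j-I_r)u_j-\sum_{k\in\mathcal N_i}Q_{ik}u_k'C_iu_j-\sum_{k\in\mathcal N_j}Q_{jk}u_k'C_ju_i\\
&+g'(M-\Pp M\Pp)h .
\end{align*}
The first term has modulus at most $|a|\vt(1+\nu)/(1-\nu)$. Each of the two sums has modulus at most $\nu\|\PP_\Omega Q\|_\infty/(1-\nu)$. For the last term, use
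\[
M-\Pp M\Pp=\tfrac12\{PM(I+\Pp)+(I+\Pp)MP\}.
\]
We have $\|Ph\|=\|u_j\|\le\sqrt\vt$ and $\|h\|^2=u_j'C_iu_j$. Therefore
\[
\|(I+\Pp)h\|^2=4\|h\|^2-3\|u_j\|^2\le\vt\,\frac{1+3\nu}{1-\nu}\le\vt\Bigl(\frac{1+\nu}{1-\nu}\Bigr)^2 .
\]
The same bounds hold for $g$. So the last term has modulus at most $\|M\|_2\,\vt(1+\nu)/(1-\nu)$. \qed

\subsection*{Proof of Proposition \ref{prop:cert}}

\emph{Case (a).} Put $\nu=\vt d$. Since $1/\gamma\ge2\mu$, the assumption gives $3\nu+2\vt\mu(1+\nu)\le1$. Hence $2\nu\le1-\nu$ and $\vt\mu(1+\nu)\le(1-\nu)/2$. For $M\in\Omega$, Lemma \ref{lem:tetrad} with $a=0$ then yields
\[
\|\mathcal JM-M\|_\infty\le\|\mathcal JM\|_\infty+\|M\|_\infty/2 .
\]
Thus $\|M\|_\infty\le4\|\mathcal JM\|_\infty$. This proves the claim on $\mathcal J$, as $4\le2/\eta$.

The identity $\PP_\Omega Q_\Theta=\gamma\Theta$ holds by definition. Let $Y=Q_\Theta-M_\Theta$ and $y=\|Y\|_\infty$. Then $M_\Theta=\gamma\Theta-\PP_\Omega Y$ and $\PP_{\Omega^\perp}Q_\Theta=\PP_{\Omega^\perp}Y$. The off-diagonal part of the pattern matrix has norm $\mu-1$, so
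\[
\|M_\Theta-\gamma I\|_2\le\gamma(\mu-1)+\mu y .
\]
Apply Lemma \ref{lem:tetrad} with $M=M_\Theta-\gamma I$ and $a=1-\gamma$, for which $Q=Q_\Theta-\gamma I$. This gives
\[
(1-\nu)y\le2\nu\gamma+\vt(1+\nu)\{1+\gamma(\mu-2)+\mu y\}.
\]
With $b=\nu+\vt\mu(1+\nu)<1$, the inequality reads $(1-b)y\le\gamma(\chi(\gamma)-b)$. Since $\chi(\gamma)\le1$, we get $y\le\gamma\chi(\gamma)\le(1-\eta)\gamma$. Consequently $\|M_\Theta\|_\infty\le(2-\eta)\gamma$ and $\|M_\Theta\|_2\le(2-\eta)\gamma\mu\le1-\eta/2$.

\emph{Case (b).} Here $\mathcal K=\{I\}$, and $\mathcal J$ acts on diagonals through the matrix $H$ with $H_{ij}=(\Pp)_{ij}^2$. We have $H_{ii}=(1-P_{ii})^2$ and $\sum_{j\ne i}H_{ij}=P_{ii}(1-P_{ii})$. So $H$ is diagonally dominant, with gap $(1-P_{ii})(1-2P_{ii})\ge\eta/2$ in row $i$. This proves the claim on $\mathcal J$.

The map $v\mapsto\bigl((1-\sum_{j\ne i}H_{ij}v_j)/H_{ii}\bigr)_i$ sends the cube $[\eta,(1-\vt)^{-2}]^p$ into itself, because each numerator lies between $1-\vt/(1-\vt)\ge\eta$ and $1$. It therefore has a fixed point there, and $v=H^{-1}\mathbf 1\in[\eta,4]^p$. The matrix $V=\Pp\diag(v)\Pp$ is positive semidefinite with unit diagonal. Hence $M_I=I-\diag(v)/3$ and $Q_I=I-V/3$. The off-diagonal entries of $Q_I$ have modulus at most $1/3=\gamma/2$, and the diagonal entries of $M_I$ lie in $[-1/3,1-\eta/3]$. \qed

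\subsection*{Proof of Proposition \ref{prop:fail}}

Let $u=\mathbf 1/\sqrt p$. The space $\mathcal T$ consists of the matrices with entries $z_i+z_j$, and $\mathcal T^\perp$ of the symmetric $V$ with $Vu=0$. Take $p$ so large that $\vt d<1/2$ and at least two vertices are isolated. If $M\in\mathcal T\cap\Omega$, the columns of $M$ have at most $d$ nonzeros, so
\[
\|M\|_F^2\le2\|PM\|_F^2\le2\vt d\,\|M\|_F^2,
\]
and $M=0$. Thus $\mathcal V=\mathcal T+\Omega$ is a direct sum. The map $V\mapsto(Vu,\PP_\Omega V)$ has kernel $\mathcal V^\perp$, and by a dimension count it is a bijection from $\mathcal V$ onto $\R^p\times\Omega$. Let $Q\in\mathcal V$ be the unique solution of
\[
Qu=\psi u,\qquad\PP_\Omega Q=\rho\sgn S^* .
\]

\emph{Step 1: the entry $Q_{12}$.} Outside the support, $Q_{ij}=z_i+z_j$. We look for $z$ equal to $z_c$ at the centers, $z_l$ at the leaves and $z_o$ elsewhere. With $Z=2z_c+2kz_l+(p-2k-2)z_o$, the equations $Q\mathbf 1=\psi\mathbf 1$ become
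\begin{align*}
(p-2-k)z_c+Z-kz_l&=\psi-\rho+k\rho,\\
(p-3)z_l+Z-z_c&=\psi-\rho+\rho,\\
(p-2)z_o+Z&=\psi-\rho .
\end{align*}
Divide by $p$. The right side becomes $p^{-1}(\psi-\rho)(1,1,1)'+\rho(k/p,1/p,0)'$. As $p\to\infty$, the coefficient matrix of $(z_c,z_l,z_o)$ tends to
\[
\begin{pmatrix}1-\nu&\nu&1-2\nu\\0&1+2\nu&1-2\nu\\0&2\nu&2-2\nu\end{pmatrix},
\]
which has determinant $2(1-\nu)$. This matrix maps $\bigl(\frac{1+\nu}{2(1-\nu)},\frac12,\frac12\bigr)'$ to $(1,1,1)'$, and $\bigl(\frac{\nu}{1-\nu},0,0\bigr)'$ to $(\nu,0,0)'$. So the system is solvable for large $p$, and uniformly in $\gamma\in[1/p,1]$,
\[
\frac{Q_{12}}\rho=\frac{2z_c}\rho=\frac{(1+\nu)/(p\gamma)+2\nu}{1-\nu}+o(1)=\frac{\chi(\gamma)-\nu}{1-\nu}+o(1).
\]
Fix $p$ so large that
\begin{equation}\label{viol}
Q_{12}\ge(1+\varepsilon/2)\rho\quad\text{whenever }\gamma\in[1/p,1]\text{ and }\chi(\gamma)\ge1+\varepsilon .
\end{equation}

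\emph{Step 2: linearization.} Now let $n\to\infty$. We work on the event $\mathcal E_n$ that $\rk\hL=1$, $\sgn\hS=\sgn S^*$ and $\|\hL-L^*\|_2<p$. The last requirement holds with probability tending to one, and it makes $\hL$ positive semidefinite. Put $X=\hL-L^*$, $D=S^*-\hS\in\Omega$, $R=E+D-X$ and $G=\nabla\mathcal L_\tau(R)$. Let $\widehat u$ be the unit leading eigenvector of $\hL$, with $\widehat u'u\ge0$. By \eqref{kkt},
\[
G\widehat u=\psi\widehat u,\qquad\|G\|_2=\psi,\qquad\PP_\Omega G=\rho\sgn S^*,\qquad\|G\|_\infty=\rho .
\]
In particular $\gamma\in[1/p,1]$. Since $\widehat u\to u$ in probability, $Gu=\psi u+o_P(\psi)$. Hence $\PP_{\mathcal V}G=Q+o_P(\psi)$.

Since $R\to0$ in probability, $R-G=\tau^{-2}RGR=o_P(\psi)$. Since $\hL$ has rank one,
\[
\|\Pp X\Pp\|_2=\|\Pp Xu\|^2/(u'\hL u)=O_P(\|X\|_2^2).
\]
The sum $\mathcal T+\Omega$ is direct and $\PP_{\mathcal T}X-D=E-R-\Pp X\Pp$. Therefore $\|X\|_2=O_P(\|E\|_2+\psi+\|X\|_2^2)$, and so $\|X\|_2=O_P(\|E\|_2+\psi)$. It follows that $\PP_{\mathcal V^\perp}G=\PP_{\mathcal V^\perp}E+o_P(\|E\|_2+\psi)$. With $\varphi(E)=(\PP_{\mathcal V^\perp}E)_{12}$ and $\psi\le p\rho$, we arrive at
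\[
\rho\ge G_{12}=Q_{12}+\varphi(E)+o_P(\|E\|_2+\rho).
\]
By \eqref{viol} and $\sqrt n\|E\|_2=O_P(1)$, for every $a>0$ the probability of $\mathcal E_n\cap\{\sqrt n\,\varphi(E)>a\}$ tends to zero.

\emph{Step 3: the noise.} Let $i\ne j$ be isolated vertices. The functional $V\mapsto V_{12}-V_{1j}-V_{i2}+V_{ij}$ vanishes on $\mathcal V$. So $\mathcal V^\perp$ contains a matrix with nonzero $(1,2)$ entry, and $\varphi\ne0$. The data are Gaussian and $\Sigma^*\succ0$, so $\sqrt n\,\varphi(E)$ converges to a nondegenerate centered normal law. Letting $a\downarrow0$ gives $\limsup_n\mathrm P(\mathcal E_n)\le1/2$. \qed

\section{Proofs of theorems and corollaries}\label{app:C}

\subsection*{Proof of Theorem \ref{thm:main}}

Proposition \ref{prop:curv} applies, by \eqref{basic}. For $D\in\mathcal D$, let $\Gamma=\{(i,j):|G(D)_{ij}|=\rho\}$, and let $\mu_\Gamma$ be the spectral norm of the $0$--$1$ matrix of $\Gamma$. In Steps 1 and 2 we find $D\in\mathcal D$ such that
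\begin{equation}\label{goal}
\begin{gathered}
G(D)\in\rho\,\partial\|S^*-D\|_1,\qquad\|D\|_\infty\le3\rho,\qquad\|D\|_2\le(1-\eta/5)\psi,\\
\vt\mu_\Gamma\le2/3,\qquad\gamma\mu_\Gamma\le1/\eta .
\end{gathered}
\end{equation}

\emph{Step 1: construction under Assumption \ref{ass:alg}.} Let $\mathcal Z=\{Z\in\Omega:\|Z\|_\infty\le\eta\rho/8\}$. For $(\Theta,Z)\in\mathcal K\times\mathcal Z$, put $D=\psi M_\Theta+Z\in\Omega$. By Proposition \ref{prop:cert} and $\mu\rho\le\psi$,
\[
\|D\|_\infty\le3\rho,\qquad\|D\|_2\le(1-\eta/3+\eta/8)\psi\le(1-\eta/5)\psi .
\]
So $D\in\mathcal D$. Consider the continuous map
\[
(\Theta,Z)\mapsto\bigl(\clip_1(\Theta+S^*-D),\ -\mathcal J^{-1}\PP_\Omega W(D)\bigr).
\]
Its first component lies in $\mathcal K$, because $S^*-D\in\Omega$ has a positive diagonal. Its second component lies in $\mathcal Z$, because $(2/\eta)\eta^2\rho/16=\eta\rho/8$. By Brouwer's theorem there is a fixed point.

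At the fixed point, $\Theta_{ij}=\sgn(S^*-D)_{ij}$ wherever $(S^*-D)_{ij}\ne0$. By \eqref{lin},
\[
G(D)=\psi Q_\Theta+\Pp Z\Pp+W(D),
\]
so $\PP_\Omega G(D)=\rho\Theta$. Each of $PZ$, $ZP$ and $PZP$ has entries bounded by $\vt d\|Z\|_\infty\le\eta\rho/16$. Outside the support of $S^*$ we therefore have
\[
|G(D)_{ij}|\le(1-\eta+3\eta/16+\eta^2/16)\rho<\rho .
\]
Thus $\mu_\Gamma\le\mu$, and \eqref{goal} follows from \eqref{basic}.

\emph{Step 2: construction under Assumption \ref{ass:par}.} Put $\omega=\vt/\gamma\le1/4$ and $\kappa=\omega+\eta/2$; note that $\vt\psi=\omega\rho$. Let $\mathcal B$ be the set of symmetric $D$ with
\[
\|D\|_\infty\le3\rho,\qquad\|\PP_{\Omega^\perp}D\|_{1,v}\le\psi/4,\qquad\vt\|D\|_{1,v}\le(1-3\omega-\eta)\rho .
\]
It is compact and convex, and it contains $0$. For $D\in\mathcal B$ we have $\|D\|_2\le3\mu\rho+\psi/4\le3\psi/4$ and $\|D\|_{2,v}^2\le9d\rho^2+3\rho\psi/4$. So $\mathcal B\subset\mathcal D$.

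Let $Y=G(D)-D$ and $V=PD$. By \eqref{lin},
\[
Y=\{\psi P+PDP+W(D)\}-V'-V .
\]
The term in braces has entries bounded by $(2\omega+\eta/2)\rho$, and the entries of $V$ are bounded by $\vt\|D\|_{1,v}$. Hence
\begin{equation}\label{Ybound}
|Y_{ij}|\le(1-\kappa)\rho+|V_{ij}|,\qquad|V_{ij}|\le\rho,\qquad\sum_jV_{ij}^2=\|DPe_i\|^2\le\tfrac9{16}\vt\psi^2 .
\end{equation}
Define the symmetric matrix $D^+=\clip_\rho(S^*+Y)-Y$. On the support of $S^*$ we have $|D^+_{ij}|\le2\rho+|V_{ij}|\le3\rho$. By the Cauchy--Schwarz inequality, these entries contribute at most $2d\rho+3\psi/4$ to each absolute row sum. Outside the support,
\[
|D^+_{ij}|=(|Y_{ij}|-\rho)_+\le(|V_{ij}|-\kappa\rho)_+\le\min\Bigl\{\rho,\frac{V_{ij}^2}{4\kappa\rho}\Bigr\}.
\]
These entries contribute at most $\vt\psi^2/(4\kappa\rho)=\omega\psi/(4\kappa)\le\psi/4$. Thus
\[
\vt\|D^+\|_{1,v}\le(2\vt d+\omega)\rho\le(1-3\omega-\eta)\rho,
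\]
and $D^+\in\mathcal B$.

By Brouwer's theorem, $D=D^+$ for some $D\in\mathcal B$. Then $G(D)=\clip_\rho(S^*+Y)$, and $S^*-D=(S^*+Y)-\clip_\rho(S^*+Y)$. This gives $G(D)\in\rho\,\partial\|S^*-D\|_1$. A position of $\Gamma$ outside the support has $|Y_{ij}|\ge\rho$, and hence $|V_{ij}|\ge\kappa\rho$. By \eqref{Ybound}, each row has at most $\frac9{16}\vt/(\gamma\kappa)^2$ such positions. So $\mu_\Gamma\le\mu+\frac9{16}\vt/(\gamma\kappa)^2$. Using $\kappa\ge\omega$ and $\kappa^2\ge2\omega\eta$, we get
\[
\vt\mu_\Gamma\le\frac1{24}+\frac9{16}<\frac23,\qquad\gamma\mu_\Gamma\le\frac16+\frac9{32\eta}\le\frac1\eta .
\]
This proves \eqref{goal}.

\emph{Step 3: global optimality.} Take $D$ as in \eqref{goal}, and set $\hL=L(D)$, $\hS=S^*-D$, $G=G(D)$ and $R=\Sigma_n-\hL-\hS$. We have $\|D\|_2+\|W(D)\|_2<\psi$. By \eqref{lin}, it follows that $\lambda_p(G)>-\psi$, and that $v'Gv<\psi$ for all unit $v\in\ran\Pp$. The latter gives $\lambda_{r+1}(G)<\psi$, by the Courant--Fischer theorem. So $G$ equals $\psi$ on $\ran\hP$, and its other eigenvalues lie in $(-\psi,\psi)$.

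For a symmetric $L$ with eigenpairs $(l_i,v_i)$, we deduce that
\[
\psi\|L\|_*-\langle G,L\rangle=\sum_i(\psi|l_i|-l_iv_i'Gv_i)\ge0 .
\]
Equality holds for $L=\hL$, and it implies $L=\hP L\hP$. Similarly, $\rho\|S\|_1-\langle G,S\rangle\ge0$. Equality holds for $S=\hS$, and it implies that $S$ is supported on $\Gamma$.

If $\|\Sigma_n-L-S\|_2\le\tau$, then Proposition \ref{prop:conv}(i) gives
\begin{equation}\label{opt}
\phi(L,S)-\phi(\hL,\hS)\ge\{\psi\|L\|_*-\langle G,L\rangle\}+\{\rho\|S\|_1-\langle G,S\rangle\}\ge0,
\end{equation}
and the first inequality is strict unless $L+S=\hL+\hS$. This applies in particular to $(\Sigma_n,0)$. By Proposition \ref{prop:conv}(ii), all the remaining pairs have $\phi(L,S)>\phi(\Sigma_n,0)\ge\phi(\hL,\hS)$. So $(\hL,\hS)$ is a global minimizer.

\emph{Step 4: uniqueness.} Any global minimizer $(L,S)$ gives equality throughout \eqref{opt}. Then $H=L-\hL=\hS-S$ is supported on $\Gamma$ and satisfies $H=\hP H\hP$. Hence
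\begin{align*}
\|H\|_\infty&\le\max_j\|\hP e_j\|^2\,\|H\|_2\le(\sqrt\vt+17c\sqrt\gamma)^2\mu_\Gamma\|H\|_\infty\\
&\le\bigl(\sqrt{2/3}+17c/\sqrt\eta\bigr)^2\|H\|_\infty .
\end{align*}
The last constant is below $1$, so $H=0$.

\emph{Step 5: conclusions.} Part (i) follows from $\hL-L^*=E+D-R$, $\hSig-\Sigma^*=E-R$ and $\|R\|_2\le2\psi$. Part (ii) is contained in \eqref{goal}, and part (iii) in Proposition \ref{prop:curv}. Part (iv) holds because $D\in\Omega$ in Step 1. \qed

\subsection*{Proof of Corollary \ref{cor:inv}}

Since $\hS-S^*\in\Omega$, we have $\|\hS-S^*\|_2\le3\mu\rho$. If $\lambda_p(S^*)\ge6\mu\rho$, then $\hSig\succeq\hS\succeq\lambda_p(S^*)I/2$. Also $\Sigma^*\succeq S^*$. Both bounds follow from $A^{-1}-B^{-1}=A^{-1}(B-A)B^{-1}$. \qed

\subsection*{Proof of Theorem \ref{thm:sharp}}

(i) If $\mu=1$, then $S^*$ is diagonal and either condition gives $\vt<1/2$. So Assumption \ref{ass:alg}(b) holds for some $\eta$. If $\mu>1$, Assumption \ref{ass:alg}(a) holds for some $\eta$. Under the first condition this is Lemma \ref{lem:geom}(iii), and under the second it follows from
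\[
\chi(1/(2\mu))\le(1+\vt d)(3+4\vt\mu)-3 .
\]
By the law of large numbers $E\to0$, so thresholds as in the statement exist. For them, Assumption \ref{ass:noise} holds with probability tending to one, and $\rho\to0$. Now apply Theorem \ref{thm:main} and Corollary \ref{cor:inv}.

(ii) Assumption \ref{ass:par} holds for some $\eta$, and Theorem \ref{thm:main} applies in the same way. The nonzero entries of $S^*$ eventually exceed $6\rho$ in modulus, which gives the claim on the signs.

(iii) In the two-star model, $\chi(\gamma)\ge3\vt d\ge3\nu>1$ for every $\gamma$. Apply Proposition \ref{prop:fail} with $\varepsilon=3\nu-1$. The limits follow from Lemma \ref{lem:geom}(i), which gives $\xi\sqrt p\to2$.

(iv) The pairs $(ae_1e_1',\,3I-ae_1e_1')$, for $a=1,2$, have $\xi=\mu=\vt=d=1$. For the sequence, let $p=2k+1$ and split $\{2,\dots,p\}$ into two sets of size $k$. Let $A_1$ and $A_2$ be the adjacency matrices of the stars that join vertex $1$ to these sets. With $v=\mathbf 1-2e_1$ we have $\mathbf 1\mathbf 1'-vv'=2A_1+2A_2$. So the pairs
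\[
\bigl(k^{-1/2}\mathbf 1\mathbf 1',\ 3I-2k^{-1/2}A_1\bigr)\qquad\text{and}\qquad\bigl(k^{-1/2}vv',\ 3I+2k^{-1/2}A_2\bigr)
\]
have the same sum, and their residual components are positive definite. Both have $\vt=1/p$, $d=k+1$ and $\mu=1+\sqrt k$. They have the same $\xi$, since $v$ and $\mathbf 1$ differ only in the sign of one coordinate. The limits follow as in (iii). \qed

\subsection*{Proof of Corollary \ref{cor:sharp}}

If $\xi<1$, Lemma \ref{lem:geom} gives $\vt\le\xi^2/2$ and
\[
\vt d\le\vt\mu^2\le\frac{(\xi\mu)^2}{4(1-\vt)},\qquad\vt\mu\le\frac{\xi\cdot\xi\mu}2 .
\]
Suppose that $\xi\mu\le\kappa$ and $\xi\le\varepsilon$. As $\varepsilon\to0$, these bounds on $\vt d$ and $\vt\mu$ tend to $\kappa^2/4$ and $0$. So parts (i) and (ii) of Theorem \ref{thm:sharp} show that each constant is at least the stated one. Part (iii), with $\nu\downarrow1/3$, gives the reverse inequalities for the first column. Finally, Gaussian data have the same law under the two pairs of each couple in part (iv). No estimator is consistent for both, which gives the remaining claims. \qed

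\subsection*{Proof of Theorem \ref{thm:rates} and Corollary \ref{cor:rates}}

On the event of Lemma \ref{lem:conc}, $\|E\|_2\le\|E\|_F\le tw\le c\psi$ and $\|E\|_{2,v}^2\le\sigma^2tw^2\le\rho\psi$. Moreover $\sum_k|(\Pp)_{ik}|\sigma_k\le\sigma+\sqrt{\vt t}$. By \eqref{basic},
\[
\|E^\perp\|_\infty\le w(\sigma+\sqrt{\vt t})^2\le2w(\sigma^2+\gamma t)=c\rho .
\]
This proves Assumption \ref{ass:noise}(i). The left side of part (ii) is at most $3\psi+d\rho\le c\lambda_r(L^*)$. Since $tw\le\psi\le\lambda_r(L^*)\le t$, we have $w\le1$. Hence $\tr\Sigma_n\le(1+w)t\le2t$, which gives part (iii). This proves the theorem.

In the corollary, $\gamma d\to0$ and $\chi(\gamma)\le1/4+o(1)$. So Assumption \ref{ass:alg}(a) holds with $\eta=1/2$ for large $n$. Furthermore,
\[
\psi=O(p^{\alpha_1}w)=o(p^{\alpha_r}),\qquad d\rho=o(\psi),\qquad\psi t=o(\tau^2),
\]
and $\rho=O((1+\vt p^{\alpha_1})w)$. The theorem applies. \qed

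\subsection*{Proof of Proposition \ref{prop:lower}}

Let $q=2(1+\delta)$. Put $\pi_0=h/2$ if $q\le4$, and $\pi_0=1/2$ otherwise. Put $\pi_1=\pi_0-\sqrt{\pi_0h/2}\ge0$. Let $z$ follow the Gaussian factor model with components $(L^0,S^0)$. In model $k$, let $x=\zeta z$, where $\zeta=(1+\pi_0^{-2/q}J)^{1/2}$ and $J$ is an independent Bernoulli$(\pi_k)$ variable.

Multiplication by $\zeta$ keeps factors and residuals uncorrelated. It multiplies both components by $m_k=1+\pi_0^{-2/q}\pi_k\in[1,2]$. By Minkowski's inequality $(\mathrm E\zeta^q)^{2/q}\le2$, which gives the moment bound. Moreover
\[
m_0-m_1=\pi_0^{1/2-2/q}\sqrt{h/2}\ge h^\varsigma/2 .
\]
The Kullback--Leibler divergence $K(\mathrm P_1,\mathrm P_0)$ between the laws of the two samples is at most $n(\pi_1-\pi_0)^2/\{\pi_0(1-\pi_0)\}\le nh$. The Bretagnolle--Huber inequality \citep[Lemma 2.6]{tsybakov2009} states that, for every event $\mathcal A$,
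\[
\mathrm P_0(\mathcal A)+\mathrm P_1(\mathcal A^c)\ge\tfrac12e^{-K(\mathrm P_1,\mathrm P_0)},
\]
and here the right side is at least $2\beta$. Take $\mathcal A=\{\|\widetilde L-m_0L^0\|_2\ge h^\varsigma\|L^0\|_2/4\}$. On its complement, the triangle inequality gives $\|\widetilde L-m_1L^0\|_2\ge h^\varsigma\|L^0\|_2/4$. The argument for the residual component is identical. \qed

\end{document}
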